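# The Exact Nucleolus of the Network Disconnection Game in Expected Time $\tilde O(nm)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Network Disconnection Game the players are the $m$ arcs of a directed graph on $n$ nodes, and a coalition is worth the largest number of disjoint $st$-cuts that it contains. Baïou and Barahona computed the nucleolus with $O(m^2)$ minimum cuts, in $O(m^3n\log(n^2/m))$ arithmetic operations on numbers that can be long. We compute it exactly for the price of $O(n\log m)$ maximum flows whose capacities have $O(\log m)$ bits. With current flow algorithms this takes expected time $\tilde O(nm)$, or deterministic time $nm^{1+o(1)}$, including the cost of long arithmetic. We give sparse and dense graphs whose nucleolus, written as one fraction per arc, has $\Omega(nm)$ bits. For this form of output the first bound is therefore optimal up to logarithmic factors.

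We also show that the nucleolus, taken over all allocations, is only rescaled when the value of each coalition is replaced by a nondecreasing concave function of it that vanishes at zero. This covers the arc version of the Path Disruption Game. It also covers the game whose value is the probability of detecting an adversary with independent, identical checkpoints.

*Key words and phrases.* network disconnection, cooperative games, nucleolus, maximum flow, bit complexity.

## 1. Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, through which an adversary wants to go from a node $s$ to a node $t$. Each arc belongs to a player who can install a checkpoint there. In the Network Disconnection Game of Baïou and Barahona [3, 4], the value $\mathbf v(S)$ of a coalition $S\subseteq A$ is the size of a largest family of disjoint $st$-cuts inside $S$. Its nucleolus ranks the possible locations of checkpoints. Theorem 8 of [3] finds the nucleolus with $O(m^2)$ minimum cuts, in $O(m^3n\log(n^2/m))$ arithmetic operations. We know of no better published bound.

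Here we determine the complexity of writing down this nucleolus, up to logarithmic factors. Let $r\le n-1$ be the number of its distinct positive entries. We compute it exactly from maximum flow problems with short integer capacities and $O(rm\log m)$ arcs in total. With the flow algorithm in the recent preprint of Wice [18], the expected time is $\tilde O(rm)$, where $\tilde O$ hides powers of $\log m$. With the algorithm of [6], the time is $rm^{1+o(1)}$ deterministically. In the other direction, listing one fraction per arc can require $\Omega(nm)$ bits.

The difficulty is precision. The entries are found one value at a time, there can be $\Omega(n)$ values, and they can have $\Omega(n)$ bits. The time bounds of the fast flow algorithms grow with the length of the capacities, so even one exact flow per value leads to a bound of order $n^2m$. Our flow computations see only a short window of digits, and the work of moving this window is shared among consecutive values.

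We also enlarge the class of games that can be solved. If each checkpoint detects the adversary independently with probability $\rho$, then $S$ can guarantee detection with probability $1-(1-\rho)^{\mathbf v(S)}$. The case $\rho=1$ is the arc version of the Path Disruption Game [2, 1], whose least core was computed in [1]. These games can have an empty core. We show that their nucleolus, taken over all allocations as in [3], is a multiple of the nucleolus of $\mathbf v$. We also characterize the nondecreasing functions of $\mathbf v$ for which this always holds. The closest earlier result is that of [9], which relates path cooperative games to flow games. The nucleolus of flow games is treated in [15], [8] and [13].

The description of the nucleolus of $\mathbf v$ as a lexicographically optimal flow is due to [3]. Related flows have been studied in [12] and [10], and the optimality condition that we use is a form of the bottleneck condition for max-min fairness [5]. Solving a rounded instance to learn about the exact one is an idea of Tardos [17]. Contracting arcs of large flow is familiar from Orlin's algorithm [14].

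Section 2 collects notation and facts about flows. Section 3 describes the nucleolus, Section 4 computes it, and Section 5 proves the lower bound. Section 6 contains extensions.

## 2. Preliminaries

We assume that $s\ne t$, that $G$ has an $st$-path and no isolated nodes, and that $m\ge2$. For a node set $U$, let $\delta^+(U)$ and $\delta^-(U)$ be the sets of arcs leaving and entering $U$. An *$st$-cut* is a set $\delta^+(U)$ with $s\in U$ and $t\notin U$. We write $x(S)=\sum_{a\in S}x(a)$, and $\partial x(v)=x(\delta^+(v))-x(\delta^-(v))$. Connected components ignore the directions of the arcs.

Time is measured on a RAM with words of $O(\log m)$ bits, so long numbers are paid for by their length. An arithmetic operation on rationals of $L$ bits, including rounding down and reduction to lowest terms, takes time $L\log^{O(1)}L$, see [7].

**2.1. Shortest paths and layers.** The duality between shortest paths and cut packings [3, Section 2.1] gives

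$$\mathbf v(S)=\min\{|P\cap S| : P \text{ is an } st\text{-path}\}. \tag{1}$$

Let $k=\mathbf v(A)$. For $1\le i\le k$, let $V_i$ be the set of nodes at distance less than $i$ from $s$. The *layer* $L_i=\delta^+(V_i)$ consists of the arcs that go from distance $i-1$ to distance $i$. The layers are disjoint $st$-cuts.

Let $D$ be the acyclic graph formed by all shortest $st$-paths, and let $E$ be its arc set. A *unit flow* is a nonnegative $st$-flow of value one that vanishes outside the layers. It decomposes into shortest paths. Hence it vanishes outside $E$, and it gives a total of one to each layer.

**2.2. Dicuts.** A *dicut* is a nonempty set $\delta^+(U)$ with $\delta^-(U)=\emptyset$. In $D$ such a set $U$ contains $s$ and not $t$. So every unit flow $x$ has $x(C)=1$ for every dicut $C$ of $D$.

For a set $B$ of arcs of a graph $H$, let $H_B$ be obtained from $H$ by adding the reverse of each arc outside $B$.

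**Lemma 1.** *An arc of $H$ joins two different strong components of $H_B$ if and only if it lies in a dicut of $H$ that is contained in $B$.*

*Proof.* No arc of $H_B$ enters a set $U$ exactly when, in $H$, we have $\delta^-(U)=\emptyset$ and $\delta^+(U)\subseteq B$. An arc leaving such a set lies on no directed cycle of $H_B$. Conversely, if $(u,w)$ joins two different strong components, take for $U$ the set of nodes that reach $u$ in $H_B$. ∎

**2.3. Flows with a common lower bound.** Let $H$ be acyclic, and let $c$ be a function on its nodes that sums to zero on each connected component. A *$c$-flow* is a vector $y$, of any sign, with $\partial y=c$. It has $y(\delta^+(U))=c(U)$ on every dicut. Apply the feasibility criterion of [3, Section 2.3] to $y-\lambda$. It shows that a $c$-flow with all entries at least $\lambda$ exists if and only if

$$c(U)\ge\lambda\,|\delta^+(U)|\quad\text{for every dicut }\delta^+(U). \tag{2}$$

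One maximum flow computation decides this, and finds $y$ when it exists. The network is $H$ with two extra nodes and at most one extra arc per node. If $c$ and $\lambda$ are integers of absolute value $m^{O(1)}$, then the capacities can be taken to be integers of size $m^{O(1)}$.

**2.4. Maximum flows.** Consider a network with $n'$ nodes, $m'$ arcs, no isolated nodes, and integer capacities at most $K$, where $K\ge 2$. A maximum flow can be found

- combinatorially, in time $O(m'\min\{n'^{2/3},m'^{1/2}\}\log m'\log K)$ [11];
- deterministically, in time $m'^{1+o(1)}\log K$ [6];
- by a Las Vegas algorithm, in expected time $O(m'\log^{O(1)}(n'+K))$ [18].

## 3. A family of cooperative games

Let $\varphi:\{0,\dots,k\}\to\mathbb R$ be nondecreasing, with $\varphi(0)=0<\varphi(k)$. We consider the game $\mathbf v_\varphi(S)=\varphi(\mathbf v(S))$, under the hypothesis

$$k=1,\quad\text{or}\quad \frac{\varphi(h)}{h}\ge\frac{\varphi(k)}{k}\ \text{ for some } 0<h<k. \tag{3}$$

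Every concave $\varphi$ satisfies (3). Examples are $\varphi(j)=j$, and $\varphi(j)=1-(1-\rho)^j$ with $0<\rho\le1$.

An *allocation* is a vector $x\in\mathbb R^A$ with $x(A)=\varphi(k)$. The *excess* of $S$ is $e(x,S)=x(S)-\mathbf v_\varphi(S)$. As in [3], the *nucleolus* is the allocation whose excesses, listed in nondecreasing order, form the lexicographically largest vector. This point is also known as the prenucleolus. It agrees with the nucleolus over imputations [16] whenever it is individually rational. By Theorem 5 below, this is the case if $\varphi(j)=j$, and also if no single arc is an $st$-cut.

**3.1. Level flows.** Let $x$ be a unit flow. A *witness* for an arc $a\in E$ is a dicut $C$ of $D$ such that $a\in C$ and $x(e)\le x(a)$ for all $e\in C$. We call $x$ *level* if every arc of $E$ has a witness.

**Lemma 2.** *There is a level flow.*

*Proof.* Take a unit flow $x$ whose entries on $E$, in nondecreasing order, are lexicographically largest.Let $a\in E$ and $B=\{e\in E: x(e)\le x(a)\}$. Suppose that $a$ lies on a directed cycle of $D_B$. Sending a small amount around this cycle increases $x(a)$, and decreases only entries larger than $x(a)$. This contradicts the choice of $x$. So Lemma 1 gives a witness for $a$. ∎

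Fix a level flow $x^*$. Let $\theta_1<\dots<\theta_r$ be its values on $E$. They are positive, because each witness carries one unit. The set $E_i=\{a\in E:x^*(a)=\theta_i\}$ is called a *class*.

**Lemma 3.** *We have $r\le n-1$. The numbers $\theta_1,\dots,\theta_i$ are rational and have a common denominator at most $m^i$.*

*Proof.* Let $C_i$ be a witness for an arc of $E_i$. Then

$$\sum_{j\le i}|C_i\cap E_j|\,\theta_j=1,\qquad 1\le|C_i\cap E_i|\le m .$$

By induction, $\prod_{j\le i}|C_j\cap E_j|$ is a common denominator of $\theta_1,\dots,\theta_i$.

Once $E_1,\dots,E_{i-1}$ are deleted from $D$, the set $C_i\cap E_i$ is a dicut of what remains. Thus deleting $E_i$ next increases the number of connected components. This can happen at most $n-1$ times. ∎

**3.2. The nucleolus.** In the next two proofs we scale $\varphi$ so that $\varphi(k)=k$. If $k\ge2$, choose $0<h<k$ maximizing $\varphi(h)-h$. If $k=1$, set $h=0$. Let $\gamma=\varphi(h)-h$. By (3) we have $\gamma\ge0$, and therefore

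$$\varphi(j)\le j+\gamma\quad\text{for }0\le j\le k. \tag{4}$$

**Lemma 4.** *Under (3) and with this scaling, an allocation $y$ whose excesses are all at least $-\gamma$ is a unit flow.*

*Proof.* Let $k=1$. Then $\gamma=0$, so $y\ge0$. An arc $a$ that does not go from $s$ to $t$ has $\mathbf v(A\setminus\{a\})=1$, so $y(a)=0$. Thus $y$ is a unit flow.

Now let $k\ge2$. Since $\varphi$ is nondecreasing,

$$y(S)\ge h\quad\text{whenever }\mathbf v(S)\ge h. \tag{5}$$

Let $Z$ be the set of arcs in no layer, and $Z^-=\{a\in Z:y(a)<0\}$. Put $\alpha=-y(Z^-)$ and $\beta=y(Z\setminus Z^-)$. The layers receive $k+\alpha-\beta$ in total. Apply (5) to the union of $Z^-$ with $h$ layers, and average over all choices of the layers. This gives

$$\frac hk(k+\alpha-\beta)-\alpha\ge h .$$

Since $\alpha,\beta\ge0$ and $0<h<k$, we get $\alpha=\beta=0$, and all the averaged inequalities are tight. Hence $y$ vanishes on $Z$, and $y(L_i)=1$ for each $i$. For $a\in L_i$, applying (5) to $a$ together with $h$ layers other than $L_i$ gives $y(a)\ge0$.

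Let $u\ne t$ be at distance $i$ from $s$, where $1\le i\le k$. The $st$-cut $\delta^+(V_i\cup\{u\})$ receives $1+\partial y(u)$. It is disjoint from at least $k-2\ge h-1$ layers, so (5) gives $\partial y(u)\ge0$. Nodes that are farther from $s$, or unreachable, have $\partial y(u)=0$. Finally, $\partial y(s)=1$ and $\partial y(t)\ge-y(L_k)=-1$. The values of $\partial y$ sum to zero, so all these inequalities are equations. ∎

For $\varphi(j)=j$, the next theorem restates what follows from Lemmas 6 and 7 of [3].

**Theorem 5.** *The level flow $x^*$ is unique. If $\varphi$ satisfies (3), then the nucleolus of $\mathbf v_\varphi$ is $\frac{\varphi(k)}k\,x^*$.*

*Proof.* For a coalition $S$, give length $\chi(a)=1$ to the arcs of $S$, and length $\chi(a)=0$ to the other arcs. Let $\pi(v)$ be the resulting distance from $s$ to $v$ in $G$. For $a=(u,w)\in E$, the number $\sigma_S(a)=\chi(a)+\pi(u)-\pi(w)$ is a nonnegative integer. By (1) we have $\pi(t)=\mathbf v(S)$, so every unit flow $x$ satisfies

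$$x(S)-\mathbf v(S)=\sum_{a\in E}\sigma_S(a)\,x(a). \tag{6}$$

By (4) and (6), all excesses of $x^*$ are at least $-\gamma$. We show that $x^*$ is strictly better than any other allocation $y$. By Lemma 4 we may assume that $y$ is a unit flow.

Let $\tau=\min\{x^*(a):x^*(a)\ne y(a)\}$. If $x^*(S)\ne y(S)$, then by (6) some arc has $\sigma_S(a)\ge1$ and $x^*(a)\ne y(a)$. Hence $e(x^*,S)\ge\tau-\gamma$. So every coalition whose excess under $x^*$ is less than $\tau-\gamma$ has the same excess under $y$.

Let $C$ be a witness for an arc attaining the minimum $\tau$. The two flows differ on $C$, and $x^*(C)=y(C)$. So some $a\in C$ has $y(a)<x^*(a)\le\tau$. Let $S_0$ consist of $a$ and $h$ layers that do not contain $a$. Then $x^*(S_0)\ne y(S_0)$, and

$$e(y,S_0)\le h+y(a)-\varphi(h)<\tau-\gamma .$$

Thus, below $\tau-\gamma$, the list of excesses of $y$ contains the list of $x^*$ and at least one more entry. So $x^*$ is strictly better than $y$.

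The argument applies to any level flow. Taking $\varphi(j)=j$ therefore shows that there is only one. ∎

## 4. An exact algorithm

We fix the classes in the order $E_1,E_2,\dots$. To isolate the next class we solve a rounded problem, contract arcs whose value is clearly larger, and magnify what is left. Starting this process afresh for each class could take $r$ effective magnifications per class. Instead, a contracted graph is kept until all classes in its safe range have been fixed.

**4.1. Rounded minors.** Suppose that $E_1,\dots,E_i$ have been fixed at their exact values. The other arcs of $E$ are *free*. Let $b(v)$ be the net outflow of $x^*$ at $v$, counted over the free arcs. It is known, since flow conservation determines it from the fixed values.

A *minor* is an acyclic graph, without loops, obtained from $D$ by deleting the fixed arcs, contracting some free arcs, and discarding isolated nodes. A node $U$ of a minor is a set of nodes of $D$, connected by contracted arcs. In each connected component of the minor we choose one node of largest cardinality and call it *heavy*. The other nodes are *light*.

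Let $p$ be the least power of two larger than $n$ and $m$, and set

$$M=16p^2,\qquad T=3pM,\qquad W=8p^3M .$$

Given integers $j\ge0$ and $\Lambda$, the *magnified value* of an arc is

$$\xi(a)=M^jx^*(a)-\Lambda .$$

These values are used only in the analysis. For a light node $U$ of a minor $H$, the algorithm uses the integer

$$c(U)=\sum_{v\in U}\lfloor M^jb(v)\rfloor-\Lambda\big(|\delta_H^+(U)|-|\delta_H^-(U)|\big). \tag{7}$$

At the heavy nodes, $c$ is chosen so that it sums to zero on each connected component.

Without the rounding, $c$ would be the net outflow of $\xi$ in $H$. Each rounding moves less than one unit from a light node to a heavy one. So on any set of nodes the two differ by at most $n$. In particular, for every $c$-flow $y$,

$$|y(C)-\xi(C)|\le n\quad\text{for every dicut }C\text{ of }H. \tag{8}$$

**4.2. The recursion.** The algorithm is the call $\mathrm{Fix}(D,0,0)$ of the following procedure. The fixed values, the function $b$, and the number $i$ of fixed classes are global. We call $j$ the *depth*.

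**Procedure $\mathrm{Fix}(H,j,\Lambda)$**

> **Step 0.** If $j<i+5$, go to Step 1. Otherwise take a light node $U$ that is a source or a sink of $H$. Fix every arc of $H$ at the value $|b(U)|/\deg_H(U)$, update $b$ and $i$, and return.
>
> **Step 1.** If $H$ has no arcs, return. Compute $c$. Find the largest integer $\lambda$ for which $H$ has a $c$-flow $y\ge\lambda$, and find such a flow. If $\lambda>T$, return.
>
> **Step 2.** Let $B=\{a: y(a)\le\lambda+6p^2\}$. Obtain $H'$ from $H$ by contracting each strong component of $H_B$ and discarding isolated nodes. Call $\mathrm{Fix}\big(H',\,j+1,\,M(\Lambda+\lambda-p)\big)$.
>
> **Step 3.** Remove from $H$ the arcs that have just been fixed, discard isolated nodes, and go to Step 1.

A call is *proper* if the following conditions hold when it starts.

- (a) $H$ is a minor, and $0\le\xi(a)\le W$ for each of its arcs.
- (b) $H$ contains every free arc with $\xi(a)\le2T$.
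- (c) Some free arc has $\xi(a)\le2pM$.

The initial call is proper, because $0<x^*\le1$ on $E$. We write $\xi_0$ for the least magnified value of a free arc.

**Lemma 6.** *Suppose that (a) and (b) hold at Step 1, and that $H$ has an arc.*

*(i) We have $\lambda\ge\xi_0-p$. If $\xi_0\le2T$, then also $\lambda\le\xi_0+p$.*

*(ii) If $\lambda\le T$, then the call in Step 2 is proper, and every arc of $H'$ has $\xi(a)\le\lambda-p+8p^3$.*

*Proof.* For a free arc $a$ with $\xi(a)\le2T$, let $C_a$ be the set of free arcs in a witness for $a$. These arcs have magnified value at most $\xi(a)$, so by (b) none of them is contracted. Hence the witness splits no node of $H$, and $C_a$ is a dicut of $H$.

By (2), $\lambda$ is obtained by rounding down the minimum of $y(C)/|C|$ over the dicuts of $H$. By (8), every such ratio is at least $\xi_0-n$. Thus $\lambda\ge\xi_0-n-1\ge\xi_0-p$. If $\xi(a)=\xi_0\le2T$, the ratio of $C_a$ is at most $\xi_0+n$. This proves (i).

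Now let $\lambda\le T$. Then $\xi_0\le T+p\le2T$, so $|\lambda-\xi_0|\le p$. The graph $H'$ is a minor, since all strong components of $H_B$ were contracted.

Let $a$ be a free arc with $\xi(a)\le\lambda+5p$. This bound is at most $2T$, so $C_a$ is defined. By (8),

$$\sum_{e\in C_a}\big(y(e)-\lambda\big)\le5p\,|C_a|+n\le6p^2 .$$

The terms are nonnegative, so $C_a\subseteq B$. By Lemma 1, $a$ is an arc of $H'$.

Conversely, by Lemma 1 each arc $a$ of $H'$ lies in a dicut $C\subseteq B$ of $H$. By (8),

$$\sum_{e\in C}\big(\xi(e)-\lambda+p\big)\le(6p^2+p)\,|C|+n\le8p^3 .$$

These terms are also nonnegative, so $0\le\xi(a)-\lambda+p\le8p^3$.

The magnified values in the new call are $\xi'=M(\xi-\lambda+p)$. The last inequality gives (a). The condition $\xi'(a)\le2T$ is the same as $\xi(a)\le\lambda+5p$, which gives (b). Finally, $\xi_0-\lambda+p\le2p$ gives (c). ∎

**Lemma 7.** *A proper call terminates. It fixes the next one or more classes, in order and at their correct values, and it fixes only arcs of $H$. When it returns, every free arc has $\xi(a)>T-p$.*

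*Proof.* Suppose first that $j\ge i+5$. By (b) and (c), $H$ contains $E_{i+1}$. By (a), the values of $x^*$ on $H$ differ by at most

$$WM^{-j}<M^{3-j}\le M^{-(i+2)}<m^{-(i+2)} .$$

If $\theta_{i+2}$ exists, then Lemma 3 gives $\theta_{i+2}-\theta_{i+1}\ge m^{-(i+2)}$. So the arc set of $H$ is exactly $E_{i+1}$.

Each connected component of $H$ has a source and a different sink, and at least one of them is light. For such a node, $b(U)=\pm\theta_{i+1}\deg_H(U)$. Thus Step 0 assigns the correct value. By (b), all arcs that remain free have $\xi(a)>2T$.

Since $i\le r-1$ in a proper call, this settles all depths $j\ge r+4$. For the other calls we use downward induction on $j$. By (c) and Lemma 6(i), the first execution of Step 1 has

$$\lambda\le2pM+p\le T, \tag{9}$$

so Step 2 is reached. Each call made in Step 2 is proper. By induction it correctly fixes the next one or more classes, all inside $H'$. Step 3 preserves (a) and (b), so the loop ends.

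At the end, either $H$ has no arcs or $\lambda>T$. In the first case the last assertion follows from (b). In the second case either $\xi_0>2T$, or Lemma 6(i) gives $\xi_0\ge\lambda-p>T-p$. ∎

In the initial call all magnified values are at most one. So Lemma 7 shows that this call computes all of $x^*$. The depth never exceeds $r+4$.

**4.3. Counting rounds.** A *round* is one execution of Steps 1–3, including the recursive call. The rounds of that recursive call are its *children*. Let $X(R)$ be the set of arcs fixed during the round $R$. It is a nonempty union of classes. If $R$ has children, then their sets partition $X(R)$.

We call $R$ *idle* if it has a grandparent $R_0$ with $X(R_0)=X(R)$. The next lemma is the reason for the gain in running time.

**Lemma 8.** *Fewer than $4r$ rounds are not idle. In an idle round $H'=H$, and all arcs of $H$ become fixed.*

*Proof.* The sets $X(R)$ form a laminar family on the $r$ classes, so at most $2r-1$ of them are distinct. The rounds that share a set form a chain, each a child of the preceding one. All but the first two rounds of the chain are idle. This proves the first statement.

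Let $R$ be idle, with parent $R_1$ and grandparent $R_0$. The three rounds fix the same arcs. So $R_1$ is the only child of $R_0$, and $R$ is the only child of $R_1$. In particular, the graph $H$ of $R$ is the contracted graph produced by $R_1$.

Let $\xi$ and $\lambda$ be those of $R_1$. As $R_1$ is the first round of its call, (9) holds. By Lemma 6(ii), every arc of $H$ has

$$\xi(a)\le2pM+8p^3\le T-p .$$

By Lemma 7, the call made by $R_0$ fixes all these arcs. Hence they belong to $X(R_0)=X(R)$. The round $R$ fixes only arcs of its own contracted graph $H'$, so $H'=H$. ∎

Define the *size* of an execution of Step 1 as the number of arcs of $H$, plus the number of nodes of $D$ that lie in light nodes of $H$.

**Lemma 9.** *Over all executions of Step 1, the graphs $H$ have $O(rm)$ arcs in total, and the sizes add up to $O(rm\log m)$.*

*Proof.* An execution in which $H$ has arcs either starts a round or ends a call. By Lemma 8, a call made by an idle round does not end in this way. So apart from those that start idle rounds, there are at most $8r+1$ such executions. Each has size $O(m)$.

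Consider the idle rounds of one depth. They do not overlap in time, and each fixes all arcs of its graph. So their graphs have at most $m$ arcs in total.

Let $v$ lie in a light node $U$ of one of these rounds, and consider the connected component of $v$ in the graph of free arcs. Before the round it has at least $2|U|$ nodes. After the round it is $U$. Thus $v$ lies in a light node in at most $\log_2n$ of these rounds.

There are $O(r)$ depths, and the lemma follows. ∎

**4.4. The length of the numbers.** Formula (7) involves long integers, and evaluating it directly would be too slow. Their leading digits cancel, however. By (a), every node of $H$ has

$$|c(U)|\le mW+n\le pW=M^3/32 .$$

It is therefore enough to evaluate (7) modulo $M^3$, and to keep $\Lambda$ only modulo $M^3$.

For each node $v$ of $D$ we store $b(v)$ as a fraction. We also store $\lfloor M^Nb(v)\rfloor$ in two's complement, where $N$ is the least power of two with $N\ge i+5$. We recompute this integer when an arc at $v$ is fixed, and when $N$ doubles.

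In Step 1 we always have $j\le N$. Since $M$ is a power of two, the residue of $\lfloor M^jb(v)\rfloor$ modulo $M^3$ is a block of $O(\log m)$ consecutive bits of the stored integer. It can be read in constant time.

We can now state the main result.

**Theorem 10.** *Let $r\le n-1$ be the number of distinct positive entries in the nucleolus of the Network Disconnection Game. The nucleolus can be computed exactly, as a list of fractions, by solving maximum flow problems with $O(rm\log m)$ arcs in total, and with $\tilde O(rm)$ further deterministic time. Each flow problem has at most $n+2$ nodes, $O(m)$ arcs, and integer capacities of $O(\log m)$ bits.*

*Proof.* Two breadth-first searches give $D$. By Theorem 5 and Lemma 7, the call $\mathrm{Fix}(D,0,0)$ gives the nucleolus on $E$. The other entries are zero.

By (a), (2) and (8), the integer $\lambda$ of Step 1 lies between $-p$ and $W+p$. Binary search finds it with $O(\log m)$ maximum flows of the kind described in Sub-section 2.3. Lemma 9 bounds their total number of arcs.

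With each node of a minor we keep its cardinality and a pointer to the list of its members. Then $c$ is obtained in time proportional to the size of the execution. Steps 2 and 3 take time linear in the number of arcs of $H$, plus $O(m)$ time to build new lists when $H'\ne H$. By Lemma 8, new lists are needed fewer than $4r$ times. By Lemma 9, all this work takes time $O(rm\log m)$.

It remains to count the operations on long numbers. Maintaining $b$ and the stored integers takes $O(m+n\log(r+1))$ of them. Step 0 takes $O(|U|)$ more to compute the new value. The halving argument of Lemma 9 applies here too, so each node lies in the chosen set $U$ at most $\log_2n$ times. By Lemma 3 and the bound $N=O(r)$, all these numbers have $O(r\log m)$ bits. The long arithmetic therefore takes time $\tilde O(rm)$, and so does writing the output. ∎

The bounds of Sub-section 2.4 now give the following.

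**Corollary 11.** *The nucleolus of the Network Disconnection Game can be computed exactly*

- *by a deterministic combinatorial algorithm, in time $\tilde O(rm\min\{n^{2/3},m^{1/2}\})$;*
- *by a deterministic algorithm, in time $rm^{1+o(1)}$;*
- *by a Las Vegas algorithm, in expected time $\tilde O(rm)$, and hence $\tilde O(nm)$.*

*Multiplying the result by $\varphi(k)/k$ gives the nucleolus of any game $\mathbf v_\varphi$ that satisfies (3).*

Only the third bound uses the preprint [18].

## 5. A lower bound

We construct graphs in which many arcs have long denominators. Let $2\le d\le\ell$. The nodes are $s$, $t$, and

$$f_1,\dots,f_{2d},\qquad u_1,\dots,u_\ell,\qquad w_1,\dots,w_{\ell+1},\qquad g_1,\dots,g_d .$$

Set $\mu_i=2\big(1-(d+1)^{-i}\big)$. Then

$$\mu_0=0,\qquad (d+1)\mu_i=2d+\mu_{i-1},\qquad 1<\mu_1<\dots<\mu_\ell<2<2d-\mu_\ell. \tag{10}$$

For $0\le i\le\ell$, let $U_i$ consist of $s$, all nodes $f_j$, and $u_1,w_1,\dots,u_i,w_i$. Let $U_{\ell+1}=U_\ell\cup\{w_{\ell+1}\}$.

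The table defines the arcs and a vector $z$. The index $i$ runs from $1$ to $\ell$, and $j$ takes all possible values.

| Arc | Value of $z$ | Set $U$ defining a witness |
|---|---|---|
| $(s,f_j)$ | $\ell$ | $\{s\}$ |
| $(f_j,u_i)$ | $1$ | $U_0$ |
| $(u_i,w_i)$ | $2d-\mu_i$ | $U_{i-1}\cup\{u_i\}$ |
| $(u_i,w_{i+1})$ | $\mu_i$ | $U_i$ |
| $(w_i,g_j)$ | $\mu_i$ | $U_i$ |
| $(w_{\ell+1},g_1)$ | $\mu_\ell$ | $U_{\ell+1}$ |
| $(g_j,t)$ | $z(\delta^-(g_j))$ | $U_{\ell+1}\cup\{g_j\}$ |

**Theorem 12.** *For all $2\le d\le\ell$ there is a simple acyclic graph with $n=\Theta(\ell)$ and $m=\Theta(d\ell)$ whose nucleolus, written as one binary fraction per arc, has $\Omega(nm\log d)$ bits. The list of its distinct entries alone has $\Omega(n^2\log d)$ bits.*

*Proof.* The graph above has $n=2\ell+3d+3$ and $m=3d\ell+2\ell+3d+1$. Every arc lies on an $st$-path, and all these paths have five arcs. So $D=G$.

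The vector $z$ is an $st$-flow of value $2d\ell$. Indeed, conservation at $w_1,\dots,w_\ell$ is the recurrence in (10), and at the other inner nodes it is immediate.

No arc enters any of the sets in the last column. By the inequalities in (10), the arc in each row has the largest value among the arcs leaving the set of that row. Thus $z/(2d\ell)$ is a level flow. By Theorem 5 it is the nucleolus.

Each of the $d$ arcs $(w_i,g_j)$ receives

$$\frac{(d+1)^i-1}{d\ell\,(d+1)^i}.$$

The numerator is coprime to $d+1$, so the reduced denominator is a multiple of $(d+1)^i$. These $\ell$ values are distinct, and their denominators have at least $\frac12\ell^2\log_2(d+1)$ bits in total. Each value occurs on at least $d$ arcs. ∎

As $d$ varies, $m$ ranges from linear to quadratic in $n$. Throughout this range, the expected time $\tilde O(nm)$ is optimal up to logarithmic factors for algorithms that write one fraction per arc. For $m=O(n)$ it remains so if each distinct value is written only once. The theorem does not exclude a faster algorithm for dense graphs with this shorter output. Nor does it apply to a model in which long arithmetic has unit cost.

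## 6. Extensions

Theorems 5 and 10 also hold when the players are the edges of an undirected graph. The layer $L_i$ is then the set of edges between distances $i-1$ and $i$ from $s$, and we orient these edges away from $s$. The proofs of Section 3 are unchanged, with cuts and distances in $G$ taken as undirected. Section 4 uses only the oriented graph $D$.

Hypothesis (3) cannot be weakened. Suppose that it fails, and scale so that $\varphi(k)=k$. Then $k\ge2$, and $\eta=\min_{0<j<k}(j-\varphi(j))$ is positive. Take a path with $k$ arcs, and replace its first arc by $q$ parallel arcs, where $q\ge2$ and $1/q<\eta$. The level flow gives $1/q$ to each parallel arc and $1$ to the other arcs.

Consider a coalition $S$ other than $\emptyset$ and $A$. If $\mathbf v(S)>0$, its excess is at least $\eta$. Otherwise it consists of parallel arcs, and its excess is $|S|/q$. So the least of these excesses is attained only by the single parallel arcs. Moving a small amount from the last arc to each parallel arc increases this least excess, and hence $x^*$ is not the nucleolus.

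Thus, for given $k$ and $\varphi$, the formula of Theorem 5 holds in every graph with $st$-distance $k$ if and only if (3) holds.
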